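# Limits of Objective-Independent Inner Approximations of Completely Positive Reformulations of Bounded Mixed Binary Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the completely positive cone by a smaller cone in Burer's reformulation gives an upper bound for a mixed binary quadratic program. We study the quality of this bound when the feasible region is bounded and the smaller cone may depend on the constraints, but not on the objective function. The *guarantee* of such a cone is the fraction of the range of the objective by which the bound always improves on the worst feasible value.

For every bounded region $F$ with at least two points and all large $N$, we prove that the best guarantee of a polynomial-size semidefinite inner approximation on the Cartesian power $F^N$ has order $1/(\sigma^2\ln N)$. Here $\sigma$ is the Minkowski asymmetry of the convex hull of $F$, and the constants do not depend on $F$. For assignment constraints in $n$ variables, every semidefinite inner approximation of size $s$ has guarantee $O((\ln s)^{36}/n)$, and only $O((\ln s)^{18}/\sqrt n)$ on linear objectives. Thus, in the worst case, polynomial-size semidefinite inner approximations improve on polyhedral ones by at most a polylogarithmic factor. Finally, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficiently solvable objective-independent inner approximation has guarantee $n^{-1+\delta}$ on all products of simplices, for any fixed $\delta>0$.

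**Key words:** Completely positive cone, mixed binary quadratic programs, inner approximations, semidefinite lifts, Minkowski asymmetry.

**AMS Subject Classifications:** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

The completely positive cone is the set

$$\mathcal{CP}^n:=\operatorname{conv}\{uu^T:u\in\mathbb R^n_+\}.$$

By a theorem of Burer [8], minimizing a quadratic function subject to linear and binary constraints is equivalent to minimizing a linear function over an affine section of such a cone. The cone is computationally intractable, and it has no semidefinite representation for $n\ge5$ [4]. An upper bound on the optimal value can nevertheless be obtained by substituting a tractable subcone. Polyhedral [5, 7, 24], second-order cone [11], and semidefinite [15] subcones have all been proposed.

Yıldırım [25] characterized the feasibility and the optimal value of an arbitrary inner approximation of Burer's reformulation. His discussion contrasts two examples. On the simplex, uniform grids give a polynomial-time approximation scheme [5], whereas on the box they have exponentially many points. He concluded by asking for inner approximations that are designed for a particular class of programs and have provably good guarantees.

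In this paper, we study that question for bounded feasible regions and for cones that are chosen after the constraints but before the objective function. Some restriction of this kind is needed, since otherwise a ray through an optimal solution would be exact. Our framework includes the uniform hierarchies of [11, 15, 24] and every cone tailored to the constraints. It excludes the adaptive schemes of [7, 11] that are driven by the objective. We measure errors relative to the range of the objective, as in [23].

We make three contributions.

First, we determine the best guarantee of semidefinite inner approximations of polynomial size on large Cartesian powers $F^N$ of any bounded mixed binary region $F$ with at least two points. Its order is $1/(\sigma^2\ln N)$, where $\sigma$ is the Minkowski asymmetry of $\operatorname{conv}F$. For linear objectives, a single ray is asymptotically optimal (see Theorem 4.1).

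Second, we consider assignment, semi-assignment, and certain cardinality constraints in $n$ variables. For these, a semidefinite inner approximation of size $s$ has guarantee $O((\ln s)^{36}/n)$ (see Theorem 4.2). John's theorem gives polyhedral inner approximations of polynomial size with guarantee $1/(n+1)$ for every bounded region. The worst case is therefore settled up to a polylogarithmic factor. These two contributions require no complexity assumption.

Third, under standard complexity assumptions, we obtain similar limits on Cartesian powers for all efficiently solvable inner approximations, semidefinite or not (see Theorem 4.3).

The objectives that defeat the inner approximations are easy ones: they are linear, or concave of rank one. Our main tool, Proposition 2.2, shows that an inner approximation that does well on random objectives of this kind can also be used to approximate the maximum of every quadratic form over a smaller cube. Its proof uses the second-sample argument of Vapnik and Chervonenkis [22]. The idea of finding a hard problem inside a solution set that is fixed in advance, by means of a shattered set, comes from mechanism design [19].

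We combine this tool with the lower bounds of Lee, Raghavendra, and Steurer [16] and of Ghosh et al. [9]. Earlier lower bounds for approximate formulations, such as [6, 16], concern relaxations that contain every feasible point, and so do not apply directly to inner approximations. Our constructions rest on the rounding method of Nemirovski, Roos, and Terlaky [18]. Its logarithmic loss is known to be necessary for the basic semidefinite relaxation over the cube [1].

Section 1.1 fixes the notation. Section 2 recalls Burer's reformulation and proves the restriction result, which Section 3 applies to semidefinite inner approximations. Section 4 contains the constructions and the three main theorems, and Section 5 lists open questions.

### 1.1 Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathcal S^n_+$ for the positive semidefinite ones, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a matrix $H$, we set $\|H\|_1:=\sum_{j,l}|H_{jl}|$. The vector of ones is $e$, the unit simplex is $\Delta_n$, and $[m]:=\{1,\dots,m\}$. Indices in $\mathcal S^{n+1}$ start at zero.

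For a quadratic function $f(x)=x^TQx+2c^Tx+f_0$ and a matrix $Y\in\mathcal S^{n+1}$, let

$$Y[f]:=\left\langle\begin{bmatrix}f_0&c^T\\c&Q\end{bmatrix},Y\right\rangle .$$

If $Y\succeq0$, then $\|u\|_Y:=Y[u^2]^{1/2}$ is a seminorm on affine functions $u$.

The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\langle A_i,B_j\rangle$ for some $A_i,B_j\in\mathcal S^r_+$. It is subadditive, and it does not increase when columns are multiplied by nonnegative numbers.

## 2 Burer's Reformulation and a Restriction Result

Consider the problem

$$\text{(BQP)}\qquad \nu^*:=\min\{f(x):x\in F\},\qquad F:=\{x\in\mathbb R^n_+:Ax=b,\ x_j\in\{0,1\},\ j\in B\},$$

where $f$ is quadratic. We assume throughout that $F$ is nonempty and bounded. We also make Burer's key assumption that $Ax=b$ and $x\ge0$ imply $x_j\le1$ for $j\in B$. If $a_i^T$ denote the rows of $A$, the reformulation minimizes $Y[f]$ over

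$$\mathcal F:=\left\{Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal{CP}^{n+1}:\ a_i^Tx=b_i,\ a_i^TXa_i=b_i^2\ \text{for all }i,\ X_{jj}=x_j,\ j\in B\right\}.$$

**Proposition 2.1 (Burer [8])** *The set $\mathcal F$ is the convex hull of the matrices $[1;x][1;x]^T$ with $x\in F$.*

Thus each $Y\in\mathcal F$ acts on quadratic functions as the expectation under a finitely supported probability measure on $F$.

An *inner approximation for $F$* is a closed convex cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$. It yields the upper bound

$$\nu(\mathcal I):=\min\{Y[f]:Y\in\mathcal F\cap\mathcal I\}.$$

Let $\nu^{\max}:=\max_Ff$. We say that $\mathcal I$ has *guarantee* $\gamma\in(0,1]$ if

$$\nu(\mathcal I)\le\gamma\,\nu^*+(1-\gamma)\,\nu^{\max}\tag{1}$$

for every quadratic $f$. It has *linear guarantee* $\gamma$ if (1) holds for every linear $f$. A sufficient condition for (1) is

$$\Delta(f):=\max_{Y\in\mathcal F\cap\mathcal I}Y[f]-\min_{Y\in\mathcal F\cap\mathcal I}Y[f]\ \ge\ \gamma(\nu^{\max}-\nu^*).\tag{2}$$

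We call $\mathcal I$ *semidefinite of size $s$* if $\mathcal F\cap\mathcal I$ is an affine image of an affine section of $\mathcal S^r_+$ for some $r\le s$. This holds, in particular, if $\mathcal I$ itself has such a representation. Auxiliary variables and arbitrary real coefficients are allowed. Every nonempty compact convex set $\mathcal G\subseteq\mathcal F$ equals $\mathcal F\cap\operatorname{cone}(\mathcal G)$, so we may specify an inner approximation by giving $\mathcal G$.

Our negative results use random objective functions of the following form.

**Definition 2.1** An *$(N,p)$-test system* for $F$, where $0<p<1$, consists of independent, finitely supported random affine functions $\varphi_1,\dots,\varphi_N$ such that

$$0\le\varphi_i(x)\le1\quad\text{and}\quad\mathbb E\,\varphi_i(x)=p\qquad\text{for all }x\in F.$$

Let $\xi:=\frac1N\sum_i\varphi_i$. An inner approximation $\mathcal I$ *reaches* $\rho>0$ on this system if, with probability at least $3/4$, there exists $Y\in\mathcal F\cap\mathcal I$ with $\|\xi-p\|_Y\ge\rho$.

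**Lemma 2.1** *Suppose that $u>p$ and that $\max_F\xi\ge u$ with probability at least $3/4$.*

*(i) If $\mathcal I$ has guarantee $\gamma$, then it reaches $\sqrt\gamma\,(u-p)$.*

*(ii) If $\mathcal I$ has linear guarantee $\gamma>p/u$, then it reaches $\gamma u-p$.*

*Proof.* Apply (1) to $f=-(\xi-p)^2$ and to $f=-\xi$, respectively. In both cases $\nu^{\max}\le0$. For (ii), use also $\|\xi-p\|_Y\ge Y[\xi]-p$. □

The next proposition turns success on a test system into control of all sign patterns.

**Proposition 2.2** *Suppose that $\mathcal I$ reaches $\rho$ on an $(N,p)$-test system. Let $m\ge1$ and $\varepsilon\in(0,1]$ satisfy*

$$N(\rho+2p)\ge(120\,m/\varepsilon)^2,\tag{3}$$

*and let $\kappa:=\rho^2/(\rho+2p)^2$. Then there exist affine functions $z_1,\dots,z_m$ and a quadratic function $W$ with the following properties.*

*(i) $z_j^2\le W$ on $F$ for each $j$.*

*(ii) For each $\omega\in\{\pm1\}^m$, there exists $Y^\omega\in\operatorname{cone}(\mathcal F\cap\mathcal I)$ such that*

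$$Y^\omega_{00}\le\frac1{4p^2},\qquad Y^\omega[W]\le1,\qquad \big|Y^\omega[z_jz_l]-\kappa\,\omega_j\omega_l\big|\le\varepsilon\quad\text{for all }j,l\in[m].$$

*Proof.* Let $M:=2m$ and $\zeta:=\varepsilon/30$. Take two independent copies $(\varphi_i^+)$ and $(\varphi_i^-)$ of the test system, and an independent uniformly random map $g:[N]\to[M]$. For $j\in[M]$, define

$$u_j^\pm:=\frac MN\sum_{i:\,g(i)=j}\varphi_i^\pm,\qquad z_j:=u_j^+-u_j^-,\qquad t_j:=u_j^++u_j^- .$$

Let $\bar t$ be the average of the $t_j$, and set

$$R^2:=\sum_j(t_j-\bar t)^2,\qquad W:=(1+\zeta)\big(\bar t^{\,2}+R^2/\zeta\big).$$

On $F$ we have $|z_j|\le t_j\le\bar t+|R|$. Hence $z_j^2\le W$, which proves (i).

Fix $\omega\in\{\pm1\}^M$. Call $\varphi_i^{\omega_{g(i)}}$ *selected* and $\varphi_i^{-\omega_{g(i)}}$ *unselected*. The selected functions and the unselected functions are copies of the test system, and these two families and $g$ are mutually independent.

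Let $\xi$ be the average of the selected functions. With probability at least $3/4$, there exists $Y\in\mathcal F\cap\mathcal I$ with $\eta:=\|\xi-p\|_Y\ge\rho$. We choose $Y$ by a rule that depends only on the selected functions, and we condition on these functions.

Let $r:=\eta+2p$, $\alpha_j:=u_j^{\omega_j}-\xi$, and $\beta_j:=u_j^{-\omega_j}-p$. For each $x\in F$, both $\alpha_j(x)$ and $\beta_j(x)$ are centered sums of independent random variables. Since all test functions take values in $[0,1]$,

$$\mathbb E\,\alpha_j(x)^2\le\frac MN\,\xi(x),\qquad\mathbb E\,\beta_j(x)^2\le\frac MN\,p .$$

Integrating against a measure that represents $Y$, and using $Y[\xi]\le p+\eta$, we obtain

$$\mathbb E\sum_j\big(\|\alpha_j\|_Y^2+\|\beta_j\|_Y^2\big)\le\frac{M^2r}N .$$

By Markov's inequality and (3), with conditional probability at least $3/4$,

$$\sum_j\big(\|\alpha_j\|_Y^2+\|\beta_j\|_Y^2\big)\le\frac{16m^2r}N\le\zeta^2r^2.\tag{4}$$

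Call $\omega$ *good* if $Y$ exists and satisfies (4). Each $\omega$ is good with probability at least $9/16$. We may therefore fix an outcome for which at least half of all $\omega\in\{\pm1\}^M$ are good.

Let $\omega$ be good. We have

$$z_j=\omega_j(\xi-p+\alpha_j-\beta_j),\qquad t_j=\xi+p+\alpha_j+\beta_j .$$

By (4), $\|\alpha_j\pm\beta_j\|_Y\le2\zeta r$. Moreover, $\|\xi+p\|_Y\le r$. It follows that

$$\big|Y[z_jz_l]-\eta^2\omega_j\omega_l\big|\le8\zeta r^2,\qquad\|\bar t\|_Y\le(1+2\zeta)r,\qquad Y[R^2]\le\sum_j\|\alpha_j+\beta_j\|_Y^2\le2\zeta^2r^2 .$$

The last two estimates give $Y[W]\le(1+21\zeta)r^2$. Define

$$Y^\omega:=\lambda Y,\qquad\lambda:=\frac{\kappa}{(1+21\zeta)\eta^2}\le\frac1{(1+21\zeta)r^2},$$

where the inequality follows from $\kappa\le\eta^2/r^2$. Then $Y^\omega_{00}\le1/(4p^2)$, $Y^\omega[W]\le1$, and

$$\big|Y^\omega[z_jz_l]-\kappa\omega_j\omega_l\big|\le8\zeta+21\zeta\le\varepsilon .$$

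Finally, the number of good vectors is at least $2^{2m-1}>\sum_{i<m}\binom{2m}i$. By the Sauer–Shelah lemma [20], there is a set of $m$ coordinates on which the good vectors realize all $2^m$ sign patterns. Keeping only these coordinates proves (ii). □

## 3 Semidefinite Inner Approximations

In this section, we bound the value that a semidefinite inner approximation can reach.

Expectations over $\{\pm1\}^k$ refer to the uniform measure. A *pseudo-density of degree $d$* is a function $D:\{\pm1\}^k\to\mathbb R$ such that $\mathbb ED=1$ and $\mathbb E[Dq^2]\ge0$ for all polynomials $q$ of degree at most $d/2$.

For $h:\{\pm1\}^k\to\mathbb R_+$, let $M^h_m$ be the matrix with entries $h(\omega_U)$. Its rows are indexed by the $k$-element sets $U\subseteq[m]$, and its columns by $\omega\in\{\pm1\}^m$.

**Proposition 3.1 (Lee, Raghavendra, and Steurer [16, Theorem 3.8])** *There is an absolute constant $c_0>0$ with the following property. Suppose that $h:\{\pm1\}^k\to[0,1]$, that $\beta\in(0,1]$, and that a pseudo-density $D$ of degree $d$ satisfies $\mathbb E[Dh]<-\beta$. Then, for $m\ge2k$, the psd rank of $M^h_m$ is at least*

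$$\left(\frac{c_0\,\beta\,m}{d\,k^2\,\|D\|_\infty\ln m}\right)^{d/4}\left(\frac\beta{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb Eh}.$$

An inner approximation gives an upper bound on the psd rank of such matrices.

**Lemma 3.1** *In Proposition 2.2, suppose that $\mathcal I$ is semidefinite of size $s$. Let $k\le m$, $H\in\mathcal S^k$, and $v\ge0$ satisfy $z^THz\le v$ on $[-1,1]^k$ and $\varepsilon\|H\|_1\le1/4$. Then the function*

$$h(\omega):=v+\tfrac14-\kappa\,\omega^TH\omega\tag{5}$$

*is at least $1/4$ on $\{\pm1\}^k$, and $M^h_m$ has psd rank at most $s+2m^2+2$.*

*Proof.* The first assertion follows from $0\le\kappa\le1$.

By Proposition 2.2(i), the quadratic function $G_U:=vW-z_U^THz_U$ is nonnegative on $F$. Therefore, $Y\mapsto Y[G_U]$ is nonnegative on $\mathcal F\cap\mathcal I$.

We use the standard factorization argument [10]. Restrict the representation of $\mathcal F\cap\mathcal I$ to the smallest face of the semidefinite cone that contains the affine section. Slater's condition then holds. By conic duality, $Y[G_U]=\langle A_U,B_Y\rangle+c_U$, where $A_U\succeq0$, $c_U\ge0$, and $B_Y\succeq0$ is any preimage of $Y$. Hence the matrix with entries $Y^\omega[G_U]$ has psd rank at most $s+1$.

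Let $E^\omega_{jl}:=Y^\omega[z_jz_l]-\kappa\omega_j\omega_l$, and let $H^U\in\mathcal S^m$ be $H$ placed in the rows and columns indexed by $U$. Then

$$h(\omega_U)=Y^\omega[G_U]+\Big(v\big(1-Y^\omega[W]\big)+\tfrac14-\varepsilon\|H\|_1\Big)+\Big(\varepsilon\|H\|_1+\langle H^U,E^\omega\rangle\Big).$$

The second term is nonnegative and depends only on $\omega$. The third equals

$$\sum_{j,l}\Big(\max\{H^U_{jl},0\}\,(\varepsilon+E^\omega_{jl})+\max\{-H^U_{jl},0\}\,(\varepsilon-E^\omega_{jl})\Big),$$

which is a sum of $2m^2$ nonnegative matrices of rank at most one. □

### 3.1 Arbitrary Size

**Proposition 3.2** *There is an absolute constant $C$ such that, if a semidefinite inner approximation of size $s\ge3$ reaches $\rho$ on an $(N,p)$-test system, then*

$$\rho\le C\left(p\ln s+\frac{(\ln s)^{18}}N\right).$$

*Proof.* Let $k$ be the smallest odd integer with $k\ge\max\{k_0,\ln s\}$, where $k_0$ is a sufficiently large absolute constant. It suffices to derive a contradiction from

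$$\rho\ge16kp\qquad\text{and}\qquad N\rho\ge480^2k^{18}.$$

Set $m:=k^7$ and $\varepsilon:=1/(4k^2)$. Then (3) holds, and $\kappa\ge1-4p/\rho\ge1-1/(4k)$.

Let $H:=I-ee^T$ and $v:=k-1$. Since $k$ is odd, $\omega^TH\omega=k-(e^T\omega)^2\le v$ on $\{\pm1\}^k$. The form is multilinear, so the same bound holds on $[-1,1]^k$. Also, $\|H\|_1\le k^2$. Thus Lemma 3.1 applies.

There is a pseudo-density $D$ of degree $k$ with $\mathbb E[D\,(e^T\omega)^2]=0$ and $\|D\|_\infty\le k^{3/2}$. Its existence is due to Grigoriev [12], and the norm bound is proved in [16, Section 5]. The function (5) satisfies $h\le2k^2$ and

$$\mathbb E[Dh]=k-\tfrac34-\kappa k\le-\tfrac12 .$$

Applying Proposition 3.1 to $h/(2k^2)$ with $\beta=1/(8k^2)$, we obtain

$$s+2k^{14}+2\ \ge\ \left(\frac{c_0\sqrt k}{56\ln k}\right)^{k/4}k^{-O(1)} .$$

For large $k_0$, this contradicts $\ln s\le k$. □

### 3.2 Polynomial Size

If $s$ is polynomial in $Np$, the value reached is much smaller than $p$. To show this, we need a quadratic form with a larger gap.

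**Proposition 3.3 (Ghosh et al. [9])** *There is $\delta_0>0$ with the following property. Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^k$ of dimension $\lceil k^{3/4}\rceil$. With probability tending to one as $k\to\infty$, there is a pseudo-density $D$ of degree at least $k^{\delta_0}$ such that $\mathbb E[D\,\omega^T\Pi\omega]=k$.*

This is a special case of their lower bound for the planted Boolean vector problem, which covers every dimension of at least $k^{2/3+\epsilon}$.

**Lemma 3.2** *Fix an even integer $d\ge2$. For all large $k$, there exist $H\in\mathcal S^k$ of spectral norm at most $2k$ and a pseudo-density $D$ of degree $d$ such that*

$$z^THz\le\frac{576\,k}{\ln k}\ \text{ on }[-1,1]^k,\qquad\mathbb E[D\,\omega^TH\omega]=k,\qquad\|D\|_\infty\le k^{2d}.$$

*Proof.* Realize the random subspace $V$ as the range of a standard Gaussian $k\times r$ matrix $G$, where $r=\lceil k^{3/4}\rceil$. With probability tending to one, $G$ has spectral norm at most $3\sqrt k$.

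Let $t^2:=(\ln k)/8$. For a fixed unit vector $y$ and large $k$,

$$\mathbb P\big(\|Gy\|_\infty\le t\big)\le\big(1-\exp(-t^2)\big)^k\le\exp(-k^{7/8}).$$

The unit sphere of $\mathbb R^r$ has a $(1/k)$-net with at most $(3k)^r$ points. Hence, with probability tending to one, $\|Gy\|_\infty\ge t/2$ for all unit vectors $y$. It follows that

$$\|w\|_2^2\le\frac{288\,k}{\ln k}\,\|w\|_\infty^2,\qquad w\in V.$$

Fix a subspace that has this property and the property in Proposition 3.3. Let $H:=\Pi-2k(I-\Pi)$. For $z\in[-1,1]^k$, put $w:=\Pi z$ and $w':=z-w$. Since $\|w\|_\infty\le1+\|w'\|_2$, we have, for large $k$,

$$z^THz=\|w\|_2^2-2k\|w'\|_2^2\le\frac{576\,k}{\ln k}\big(1+\|w'\|_2^2\big)-2k\|w'\|_2^2\le\frac{576\,k}{\ln k}.$$

Since $\omega^T\omega=k$, the pseudo-density of Proposition 3.3 satisfies $\mathbb E[D\,\omega^TH\omega]=k$.

Now delete all Fourier coefficients of $D$ of degree greater than $d$. This preserves the moments of degree at most $d$. By the Cauchy–Schwarz inequality for pseudo-densities, the remaining coefficients lie in $[-1,1]$. Therefore, $\|D\|_\infty\le(k+1)^d\le k^{2d}$. □

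**Proposition 3.4** *For each $a\ge1$, there are constants $C_a$ and $T_a$ with the following property. Suppose that $T:=Np\ge T_a$, and that a semidefinite inner approximation of size $s\le T^a$ reaches $\rho$ on an $(N,p)$-test system. Then*

$$\rho\le\frac{C_a\,p}{\sqrt{\ln T}}.$$

*Proof.* Fix an even integer $d\ge34(a+1)$, and set

$$k:=\lfloor T^{1/(17d)}\rfloor,\qquad m:=k^{8d},\qquad\varepsilon:=\frac1{8k^3}.$$

For large $T$, we have $(120m/\varepsilon)^2\le k^{17d}\le T$, so (3) holds. Take $H$ and $D$ from Lemma 3.2, and let $v:=576k/\ln k$. Since $\|H\|_1\le2k^3$, Lemma 3.1 applies.

Suppose that $\kappa k\ge2v$. Then the function (5) satisfies $h\le5k^2$ and $\mathbb E[Dh]\le\frac14-v\le-1$. Apply Proposition 3.1 to $h/(5k^2)$ with $\beta=1/(10k^2)$. For large $k$, the expression inside its first parentheses is at least $k^{4d}$, and the product of the other two factors is at least $k^{-3d-5}$. Consequently,

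$$5T^a\ \ge\ s+2m^2+2\ \ge\ k^{d^2/2}\ \ge\ 2^{-d^2/2}\,T^{a+1},$$

which is false for large $T$.

Therefore, $\kappa<1152/\ln k$. In particular, $\kappa\le1/4$ for large $T$, and so

$$\rho=\frac{2p\sqrt\kappa}{1-\sqrt\kappa}\le4p\sqrt\kappa .$$

The assertion follows from the definition of $k$. □

## 4 Optimal Guarantees

From now on, $F$ has at least two points. Its convex hull $P$ is a polytope. The *Minkowski asymmetry* of $P$ is

$$\sigma:=\min\{t>0:\ \text{there is }\mu\in P\text{ such that }\mu+(\mu-x)/t\in P\text{ for all }x\in P\}.$$

We fix a point $\mu$ that attains this minimum. It is classical that $1\le\sigma\le n$ (see, e.g., [3]). A box has $\sigma=1$, and $\Delta_q$ has $\sigma=q-1$.

The Cartesian power $F^N$ is the feasible region of an instance of (BQP) with $nN$ variables, and its convex hull has the same asymmetry. Objective functions on $F^N$ may couple the $N$ blocks arbitrarily.

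Let $\psi_1,\dots,\psi_J$ be affine functions, one for each facet of $P$, that vanish on that facet and have range $[0,1]$ on $P$. We have $y+(y-x)/t\in P$ for all $x\in P$ if and only if $(1+t)\psi_j(y)\ge1$ for all $j$. Hence

$$\max_{y\in P}\min_j\psi_j(y)=\min_j\psi_j(\mu)=\frac1{1+\sigma}.\tag{6}$$

In particular, $\mu$ lies in the relative interior of $P$.

**Lemma 4.1** *The region $F^N$ has an $(N,p)$-test system with $p=1/(1+\sigma)$ such that $\max_{F^N}\xi=1$ for every outcome.*

*Proof.* By (6) and the minimax theorem, there is a random index $j$ such that $\mathbb E\,\psi_j\le p$ on $P$. Equality holds at $\mu$. An affine function that attains its maximum at a relative interior point is constant, so $\mathbb E\,\psi_j=p$ on $P$.

Let $\varphi_i(x^1,\dots,x^N):=\psi_{j_i}(x^i)$, where $j_1,\dots,j_N$ are independent copies of $j$. These functions depend on different blocks, so they attain the value one simultaneously. □

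### 4.1 Constructions

We use two elementary facts. First, if $g$ is quadratic and $\tau\in(0,1]$, then

$$\max_\pm\big|g(\mu\pm\tau(x-\mu))-g(\mu)\big|\ge\tau^2\,|g(x)-g(\mu)|.\tag{7}$$

Indeed, if $g(\mu+t(x-\mu))-g(\mu)=\alpha t+\beta t^2$, then the left-hand side equals $|\alpha|\tau+|\beta|\tau^2$.

The second fact is the rounding method of [18].

**Lemma 4.2** *Let $Z\succeq0$ and let $H$ be symmetric. There is a centered random vector $w$ in the range of $Z$, with covariance $Z$, such that $w^THw=\langle H,Z\rangle$ always, and*

$$\mathbb P\big(|h^Tw|>t\sqrt{h^TZh}\big)\le2\exp(-t^2/2)\qquad\text{for all }h\text{ and all }t>0.$$

*Proof.* Write $Z=VV^T$ with $V^THV$ diagonal, and let $w=V\omega$ for a uniformly random sign vector $\omega$. The tail bound is Hoeffding's inequality. □

In both constructions, we prove $Y\in\mathcal F$ by checking that $Y_{00}=1$ and that $Y[f]\ge\min_Ff$ for every quadratic $f$. This suffices by Proposition 2.1 and separation.

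**Proposition 4.1** *If $B=\emptyset$, then $F$ has a semidefinite inner approximation of size $2n+1$ with guarantee $1/(2\sigma^2\theta^2)$, where $\theta^2:=1+2\ln(4n)$.*

*Proof.* Let $\mathcal G$ consist of the positive semidefinite matrices $Y$ that satisfy the linear equations defining $\mathcal F$, together with

$$X_{jj}-2\mu_jx_j+\mu_j^2\le\mu_j^2/\theta^2,\qquad j\in[n].$$

For $Y\in\mathcal G$, the matrix $Z:=X-xx^T$ satisfies $Z\succeq0$, $AZ=0$, and $(x_j-\mu_j)^2+Z_{jj}\le\mu_j^2/\theta^2$.

Given $f$ with quadratic part $Q$, apply Lemma 4.2 with $H=Q$ and $t^2=2\ln(4n)$. Some outcome satisfies $|w_j|\le t\sqrt{Z_{jj}}$ for all $j$. By the Cauchy–Schwarz inequality, $|x_j-\mu_j|+|w_j|\le\mu_j$, so $x\pm w\in F$. The average of $f$ at these two points is $Y[f]$. Hence $\mathcal G\subseteq\mathcal F$.

By the definition of $\mu$, every $y\in F$ satisfies $|y_j-\mu_j|\le\sigma\mu_j$. With $\tau:=1/(\sigma\theta)$, the set $\mathcal G$ therefore contains the rank one matrices of $\mu$ and of $\mu\pm\tau(y-\mu)$. By (7), $\Delta(f)\ge\tau^2(\nu^{\max}-\nu^*)/2$, and (2) applies. □

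With binary variables, the points $x\pm w$ must also be rounded. On a large Cartesian power, the resulting error can be absorbed.

**Proposition 4.2** *For every $F$, there is $N_0(F)$ such that, for $N\ge N_0(F)$, the region $F^N$ has a semidefinite inner approximation of size $N^2$ with guarantee $1/(96\,\sigma^2\ln N)$.*

*Proof.* Choose a finite set $S\subseteq F$ that contains the vertices of $P$, and such that every quadratic function vanishing on $S$ vanishes on $F$. Choose a probability vector $\pi$ on $S$ with mean $\mu$ and smallest entry $\pi_{\min}>0$. We write $\pi(u)$ for the expectation of $u$. Let $E$ be the subspace parallel to $P$, let $h_j$ be the gradient of $\psi_j$, and let $\theta^2:=24\ln N$.

The representation has the following variables:

- probability vectors $\pi_1,\dots,\pi_N\ge\pi/2$ on $S$, whose means we denote by $y^i=\mu+d^i$;
- a matrix $Z\succeq dd^T$ with columns in $E^N$, whose diagonal blocks satisfy $h_j^TZ^{ii}h_j\le\psi_j(\mu)^2/\theta^2$ for all $i$ and $j$.

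Here $d$ and $y$ are the concatenations of the $d^i$ and of the $y^i$.

Write a quadratic function as $f(x)=\sum_if_i(x^i)+x^THx$, where $H$ has zero diagonal blocks. Define $Y$ by

$$Y[f]:=\sum_i\pi_i(f_i)+y^THy+\langle H,Z-dd^T\rangle .$$

The terms that are quadratic in $d$ cancel, so $Y$ is an affine function of the variables. Let $\mathcal G$ be the compact set of all such $Y$. It has a representation of size $nN+1+N(J+|S|)$, which is at most $N^2$ for large $N$.

*Containment.* Fix $Y\in\mathcal G$ and $f$. By linear programming duality, there are an affine function $\ell_i\le f_i$ on $S$ and a probability vector $\pi_i^*$ on $S$ with mean $y^i$ such that $\pi_i^*(f_i)=\ell_i(y^i)$. With $K_i:=\max_S(f_i-\ell_i)$, we have

$$\pi_i(f_i)\ge\ell_i(y^i)+\tfrac12\pi_{\min}K_i.\tag{8}$$

Apply Lemma 4.2 to $Z-dd^T$ and $H$, and let

$$t_i:=2\max_j\frac{|h_j^Tw^i|}{\psi_j(\mu)}.$$

Then $\mathbb P(t_i>1)\le2J/N^3$ and $\mathbb E\,t_i\le2J/\theta$. For large $N$, some outcome therefore satisfies

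$$t_i\le1\ \text{ for all }i,\qquad\sum_it_iK_i\le\frac{4J}\theta\sum_iK_i\le\tfrac12\pi_{\min}\sum_iK_i.\tag{9}$$

If $t_i=0$, then $w^i=0$. Otherwise, $y^i\pm w^i/t_i\in P$, because $\psi_j(y^i)\ge\psi_j(\mu)/2$. In that case, mix $\pi_i^*$, with weight $1-t_i$, and a probability vector on $S$ with mean $y^i\pm w^i/t_i$, with weight $t_i$. In either case, we obtain a distribution on $S$ with mean $y^i\pm w^i$ under which $f_i$ has expectation at most $\ell_i(y^i\pm w^i)+t_iK_i$.

Choose one common sign uniformly at random, and then sample the blocks independently. By (8) and (9),

$$\min_{F^N}f\le\sum_i\big(\ell_i(y^i)+t_iK_i\big)+y^THy+w^THw\le Y[f].$$

*Guarantee.* Write $f_i=g_i+r_i$, where $g_i$ is affine and $r_i$ is orthogonal to all affine functions in $L^2(\pi)$. Let $g(x):=\sum_ig_i(x^i)+x^THx$, $\bar\mu:=(\mu,\dots,\mu)$, and $\tau:=1/(\sigma\theta)$.

For $d^i\in E$, there is an affine function $\alpha$, depending linearly on $d^i$, such that $(1+\alpha)\pi$ has total mass one and mean $\mu+d^i$. The integral of $f_i$ against $(1+\alpha)\pi$ is $g_i(\mu+d^i)$.

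Let $x\in F^N$ and $d=t(x-\bar\mu)$ with $|t|\le\tau$. For large $N$, the corresponding functions $\alpha$ satisfy $|\alpha|\le1/2$ on $S$. The choice $Z=dd^T$ is feasible, since (6) gives $|h_j^T(x^i-\mu)|\le\sigma\psi_j(\mu)$. The resulting matrix satisfies $Y[f]=g(\bar\mu+d)$. By (7),

$$\Delta(f)\ge\tau^2\,|g(x)-g(\bar\mu)|.$$

Next, take $d=0$, $Z=0$, and $\pi_i=\big(1+r_i/(2\max_S|r_i|)\big)\pi$, with $\pi_i=\pi$ if $r_i$ vanishes on $S$. Then

$$Y[f]\ge g(\bar\mu)+\tfrac12\pi_{\min}\sum_i\max_S|r_i|.$$

By the choice of $S$, the seminorms $\max_S|\cdot|$ and $\max_F|\cdot|$ are equivalent on quadratic functions. Hence $\Delta(f)\ge\tau^2\sum_i\max_F|r_i|$ for large $N$.

The two estimates give $|f(x)-g(\bar\mu)|\le2\Delta(f)/\tau^2$ on $F^N$. Thus (2) holds with $\gamma=\tau^2/4$. Every condition imposed on $N$ depends only on $F$. □

### 4.2 Cartesian Powers

We can now state the first main result.

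**Theorem 4.1** *For each $a\ge2$, there is a constant $C_a$ with the following property. Let $F\subseteq\mathbb R^n$ be a bounded feasible region of (BQP) with at least two points, let $\sigma$ be the asymmetry of its convex hull, and let $N\ge(n+1)^2$.*

*(i) If a semidefinite inner approximation for $F^N$ of size $N^a$ has guarantee $\gamma$, then*

$$\gamma\le\frac{C_a}{\sigma^2\ln N}.$$

*(ii) If $B=\emptyset$ or $N\ge N_0(F)$, then some semidefinite inner approximation for $F^N$ of size $N^2$ has guarantee*

$$\frac1{96\,\sigma^2\ln N}.$$

*(iii) If a semidefinite inner approximation for $F^N$ of size $N^a$ has linear guarantee $\gamma$, then*

$$\gamma\le\frac{1+C_a/\sqrt{\ln N}}{1+\sigma}.$$

*A single ray has linear guarantee $1/(1+\sigma)$.*

*Proof.* Use the test system of Lemma 4.1. We have $T=Np\ge\sqrt N$, so $N^a\le T^{2a}$. If $T<T_{2a}$, then $N$ and $\sigma$ are bounded in terms of $a$, and the upper bounds hold for large $C_a$.

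Otherwise, Proposition 3.4 shows that every value reached is at most a constant multiple of $p/\sqrt{\ln N}$, with a constant depending only on $a$. By Lemma 2.1, guarantee $\gamma$ implies that $\sqrt\gamma\,(1-p)=\sqrt\gamma\,\sigma p$ is reached. Linear guarantee $\gamma>p$ implies that $\gamma-p$ is reached. This proves (i) and the upper bound in (iii).

For the last assertion of (iii), take the ray through the moment matrix of any distribution on $F^N$ with mean $\bar\mu$. If $x^*$ minimizes a linear objective, then $\bar\mu=(x^*+\sigma x')/(1+\sigma)$ for some $x'\in P^N$. This gives (1).

Part (ii) follows from Proposition 4.2 if $N\ge N_0(F)$. If $B=\emptyset$, apply Proposition 4.1 to $F^N$, and note that $2nN+1\le N^2$ and $1+2\ln(4nN)\le5\ln N$. □

In particular, no Cartesian power admits a constant guarantee for all $N$ with semidefinite inner approximations of polynomial size. The approximation scheme of [5] for one simplex therefore has no counterpart of this kind for products of many simplices.

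### 4.3 Assignment and Cardinality Constraints

We next consider the worst case over all bounded regions in $n$ variables. As a benchmark, we record a standard consequence of John's theorem [14] (see also [2]). It is an existence statement.

**Proposition 4.3** *Every bounded $F\subseteq\mathbb R^n$ has a polyhedral inner approximation with at most $(n+1)^4$ generators and guarantee $1/(n+1)$. It also has one with at most $n(n+1)$ generators and linear guarantee $1/\sqrt n$.*

*Proof.* The symmetric convex set $\mathcal F-\mathcal F$ has dimension $r\le n(n+3)/2$. By John's theorem, it has at most $r(r+1)/2$ extreme points such that their symmetric convex hull, dilated by $\sqrt r$, contains it. Each of these points is a difference of two rank one matrices in $\mathcal F$. The cone generated by these matrices satisfies (2) with $\gamma=1/\sqrt r$. For linear objectives, apply the same argument to $P-P$. □

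Consider the following regions in $n=q^2$ variables:

- the *semi-assignment* region of binary $q\times q$ matrices with unit row sums;
- the *assignment* region of $q\times q$ permutation matrices;
- the *cardinality* region $\{x\in\{0,1\}^n:e^Tx=q\}$.

The last one needs $n$ additional slack variables to satisfy the key assumption.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $F$ be one of these three regions or its continuous relaxation, and let $\mathcal I$ be a semidefinite inner approximation for $F$ of size $s\ge3$. Then any guarantee of $\mathcal I$ is at most $C(\ln s)^{36}/n$, and any linear guarantee is at most $C(\ln s)^{18}/\sqrt n$.*

*Proof.* We may assume that $q$ is large. For the first two regions, let $\varphi_i$ be a uniformly random entry of row $i$. For the third, let $\varphi_1,\dots,\varphi_q$ be independent uniformly random coordinates. Each is a $(q,1/q)$-test system.

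For the first and third regions, $\max_F\xi=1$. For the second, $q\max_F\xi$ is at least the number of distinct columns that are drawn. This number has mean at least $0.63q$ and variance at most $q$. By Chebyshev's inequality, $\max_F\xi\ge1/2$ with probability at least $3/4$.

By Proposition 3.2, every value reached is $O((\ln s)^{18}/q)$. Both assertions follow from Lemma 2.1 with $u=1/2$. □

By Proposition 4.3, both bounds are tight up to polylogarithmic factors at polynomial size. Moreover, a guarantee of $n^{-1+\delta}$ on these regions requires size $\exp(\Omega(n^{\delta/36}))$.

The next example shows that this limit is not explained by the difficulty of the programs themselves.

**Example 4.1** On the binary semi-assignment region, an algorithm that inspects the objective achieves (1) with $\gamma=1/\sqrt n$ in polynomial time.

Transform a maximizer into a minimizer one row at a time. Some step changes $f$ by at least $(\nu^{\max}-\nu^*)/q$. For a fixed row and a fixed pair of columns, the change is an affine function of the other rows, and it can be maximized row by row. We can therefore find the largest change caused by a single row, and return the better of the two points involved.

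### 4.4 General Tractable Inner Approximations

Proposition 2.2 does not use a semidefinite representation, so it also applies to other tractable cones. Call a sequence $(\mathcal I_j)$ of inner approximations *tractable* if an algorithm computes $\nu(\mathcal I_j)$ within a given additive error $\epsilon$, for every rational objective, in time polynomial in $j$, $1/\epsilon$, and the encoding length of the objective.

For a rational $H\in\mathcal S^m$ with zero diagonal, let

$$v(H):=\max\{\omega^TH\omega:\omega\in\{\pm1\}^m\}.$$

We use two known results on distinguishing $v(H)\le1$ from $v(H)\ge\Gamma$.

- The problem is NP-hard for $\Gamma=1.05$. This follows from Håstad's bound of $17/16-\epsilon$ for Max-Cut [13], by taking $H$ to be a negative multiple of the adjacency matrix.
- For every fixed $\delta\in(0,1)$, the problem with $\Gamma=(\ln m)^{1-\delta}$ is NP-hard under quasi-polynomial reductions [17, Theorem 1.4].

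**Theorem 4.3** *Let $F_j$ be bounded feasible regions of (BQP), each with at least two points and with rational data of encoding length $j^{O(1)}$. Let $\sigma_j$ be the asymmetry of $\operatorname{conv}F_j$, and let $j(1+\sigma_j)\le N_j\le j^{O(1)}$. Let $(\mathcal I_j)$ be a tractable sequence of inner approximations for the regions $F_j^{N_j}$.*

*(i) If $\mathcal I_j$ has guarantee at least $40000/\sigma_j^2$ for all large $j$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(ii) If, for some fixed $\delta\in(0,1)$, it has guarantee at least $1/(\sigma_j^2(\ln j)^{1-\delta})$ for all large $j$, then NP has circuits of quasi-polynomial size.*

*Proof.* Given a large $m$, set $\varepsilon:=m^{-3}$ and $j:=(120m^4)^2$. Let $\gamma_j$ be the guarantee of $\mathcal I_j$. On the test system of Lemma 4.1, $\mathcal I_j$ reaches $\rho=\sigma_j\sqrt{\gamma_j}\,p$. Since $N_jp\ge j$, condition (3) holds.

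Take $z$ and $W$ from Proposition 2.2. They are built from facet functions of $\operatorname{conv}F_j$, which can be chosen with polynomial encoding length [21, Section 10.2]. Their coefficients therefore form an advice string of length polynomial in $m$.

Given $H\in\mathcal S^m$ with zero diagonal, consider the objective $f:=W-z^THz$. If $v(H)\le1$, then $f\ge0$ on the feasible region, by multilinearity and Proposition 2.2(i). Hence $\nu(\mathcal I_j)\ge0$.

Suppose instead that $v(H)\ge\Gamma$, and let $\omega$ attain $v(H)$. Fixing two signs and averaging over the others shows that every entry of $H$ has absolute value at most $v(H)$. Thus $\|H\|_1\le m^2v(H)$, and

$$Y^\omega[f]\le1-(\kappa-1/m)\,v(H).$$

If $(\kappa-1/m)\Gamma\ge1.01$, then dividing by $Y^\omega_{00}\le1/(4p^2)$ gives $\nu(\mathcal I_j)\le-p^2/25$. Since $1/p$ is polynomial in $m$, one call to the algorithm distinguishes the two cases.

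It remains to check the condition on $\kappa$ and $\Gamma$. In (i), $\rho\ge200p$, so $\kappa>0.98$ and we may take $\Gamma=1.05$. In (ii), $\kappa\ge(\ln j)^{\delta-1}/9$, and we may take $\Gamma=(\ln m)^{1-\delta/2}$. □

For $B=\emptyset$, part (ii) shows that the guarantee of Proposition 4.1 on these powers cannot be improved by any fixed power of $\ln j$, unless NP has quasi-polynomial circuits.

**Corollary 4.1** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no $\delta>0$ for which all products of simplices in $n$ variables have inner approximations that are tractable in time polynomial in $n$ and have guarantee $n^{-1+\delta}$.*

*Proof.* Choose a positive integer $r$ with $(2+1/r)(1-\delta)<2$. Let $q=j^r$, $F_j=\Delta_q$, and $N_j=jq$. The number of variables is $n=q^{2+1/r}$. Hence $n^{-1+\delta}\ge40000/(q-1)^2$ for large $j$, and Theorem 4.3(i) applies. □

## 5 Concluding Remarks

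We studied inner approximations that are chosen from the constraints of a bounded mixed binary quadratic program. On large Cartesian powers, the best guarantee of polynomial semidefinite size is determined, up to constants, by the asymmetry of the factor and the number of factors. On assignment constraints, semidefinite inner approximations of polynomial size improve on a well-chosen polynomial list of feasible points by at most a polylogarithmic factor.

The exponents 18 and 36 in Theorem 4.2 reflect the quantitative form of Proposition 3.1, and we do not expect them to be sharp. We have also not characterized the best guarantee for an arbitrary region that is not a large power. Asymmetry alone cannot do so, since a single simplex is maximally asymmetric and yet admits an approximation scheme. Finally, our results leave open the power of schemes that refine the cone according to the objective. Example 4.1 shows that access to the objective can improve the guarantee by a polynomial factor.
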